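# Sublinear Bounds for the Balanced Tuning of Multi-dimensional Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced tuning changes the odds of many parameters of a multi-dimensional classifier by a common factor $\alpha$. Bolt and van der Gaag bounded the resulting change in the log-odds of an output by a quantity linear in the number $n$ of adjusted tables. We show that the true growth in $n$ is governed by a width $w$ of the unobserved part of the classifier. For instances whose likelihood is bounded from below, the worst-case effect of a small adjustment is of order $(\ln n)^{w-1}\ln\alpha$, and the effect of an adjustment of any fixed size is sublinear in $n$. We determine the sublinear rate for every width, up to lower-order factors. For tree-augmented classifiers with binary features it equals $n^{1-1/\alpha+o(1)}$.

## 1 Introduction

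A multi-dimensional Bayesian network classifier (MDC) relates several class variables to a collection of feature variables [9]. When the outputs of a learned classifier disagree with expert knowledge, its parameters can be tuned. Tuning also affects the outputs that needed no correction, and a guarantee on these side effects is therefore required.

Bolt and van der Gaag [1] proposed balanced tuning, in which the odds of all selected parameters are multiplied or divided by the same number $\alpha$. They showed that the odds of any output then change by a factor of at most $\alpha^k$, where $k$ counts each adjusted table once or twice, and they raised the question of tightening this bound. The distance measure of Chan and Darwiche [6] also gives a guarantee. It is intractable in general [10], however, and it is additive over tables with disjoint families [5], so that it too can grow linearly. Composition results from differential privacy [4] yield square-root growth for very small adjustments, yet remain linear for fixed $\alpha$.

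Much slower growth is known from the coin problem for branching programs of bounded width [3,12]. Steinke, Vadhan and Wan [13] bound the total first-order sensitivity of a program of length $n$ and width $w$ by $\mathcal O(\log n)^{w-2}$, and bounds proportional to the acceptance probability are given in [7]. These results concern a single chain that reads independent inputs. A classifier may branch, may have arbitrary parameters, and may be observed at many places.

In this paper, we bound the change in an output in terms of its width $w$ and the surprisal $\ell$ of its instance. For small adjustments, we replace the contribution of the $n$ adjusted feature tables to the exponent $k$ by a term of order $\ell\,(\ln(e+n/\ell))^{w-1}$, which is optimal for all $1\le\ell\le n$. For adjustments of arbitrary size, we prove sublinear bounds and nearly matching lower bounds for every width. The results hold for any graph over the features and do not require the adjustment to be exactly balanced.

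Section 2 introduces our notation and the existing bounds. Small adjustments are studied in Sect. 3 and arbitrary ones in Sect. 4. Section 5 compares the bounds on an example, and Sect. 6 gives our conclusions.

## 2 Preliminaries

We describe the classifiers and adjustments under study, and state the bounds that serve as our benchmarks.

### 2.1 Classifiers and Their Adjustment

A classifier $MDC(\mathbf C,\mathbf F)$ is a Bayesian network over finite-valued class variables $\mathbf C$ and feature variables $\mathbf F$. As in [1], the class variables have no parents and the graph is otherwise unrestricted. Each conditional distribution in a probability table is called a *row*. We write $\Pr^o$ and $O^o$ for probabilities and odds before tuning, and $\Pr$ and $O$ for those after tuning.

The Chan–Darwiche distance between two distributions with the same support is

$$\mathrm{CD}(p,q)=\ln\max_x\frac{q(x)}{p(x)}-\ln\min_x\frac{q(x)}{p(x)},$$

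where $x$ ranges over that support. Throughout, $\alpha>1$ and $a=\ln\alpha$. An *$\alpha$-adjustment* moves each row by a distance of at most $a$. A balanced adjustment, with at most one selected parameter per row and proportional co-variation of the others, is an $\alpha$-adjustment. We suppose that at most $r$ class tables and at most $n\ge1$ feature tables are changed.

An *output* is a probability $\Pr(A\mid\mathbf g)$, where $A$ is a set of class combinations and $\mathbf g$ is an instance of a set $\mathbf G\subseteq\mathbf F$ of observed features. We assume that $0<\Pr^o(A\mid\mathbf g)<1$, and study

$$\Delta=\left|\ln\frac{O(A\mid\mathbf g)}{O^o(A\mid\mathbf g)}\right|.$$

The output has *surprisal at most $\ell$*, with $\ell\ge1$, if both $\Pr^o(\mathbf g\mid A)$ and $\Pr^o(\mathbf g\mid\bar A)$ are at least $e^{-\ell}$.

### 2.2 Existing Bounds

For a balanced adjustment and a single class combination, Proposition 3 of [1] states that

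$$\Delta\le k\,a,\qquad k=s+2t,\tag{1}$$

where $s$ tables contain one selected parameter and $t$ tables contain several.

The condition $\mathrm{CD}\le a$ is known in differential privacy as bounded range. Translated to classifiers, the composition bounds of Cesar and Rogers [4] give

$$\Delta\le ra+a\sqrt{2n\ell}+na^2/4.\tag{2}$$

We regard (2) as known; a derivation is included in the appendix.

## 3 The Effects of Small Adjustments

Neither (1) nor (2) uses the graph of the classifier. We take the graph into account by measuring how much information the unobserved features can pass on. Our definition adapts the pseudo trees and contexts of AND/OR search [8].

**Definition 1.** *A feature forest is a rooted forest on $\mathbf F$ in which the feature parents that any feature has in the classifier are among its ancestors. The context of a feature $F$ consists of the unobserved features, at or above $F$ in the forest, that are a parent in the classifier of a feature strictly below $F$. An output has width at most $w$ if, for some feature forest, every context has at most $w$ joint values.*

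Any topological order of the features gives a feature forest, so every output has finite width. Complete instances have width 1. In a tree-augmented classifier, where each feature has at most one feature parent, the width is at most the largest number of values of a feature. With binary features, all outputs of such a classifier thus have width at most 2.

In the sequel we write

$$\lambda=\ln(e+n/\ell).$$

Symbols such as $c_w$ denote positive constants that depend only on their subscripts and may differ between occurrences. All proofs are deferred to the appendix.

**Proposition 1.** *Consider an output of width at most $w$ and surprisal at most $\ell$. Every $\alpha$-adjustment satisfies*

$$\Delta\le ra+2\ell\,(\alpha^{K}-1),\qquad K=c_w\lambda^{w-1}.$$

*In particular, if $\ln\alpha\le1/K$, then*

$$\frac1{\alpha^{k^*}}\le\frac{O(A\mid\mathbf g)}{O^o(A\mid\mathbf g)}\le\alpha^{k^*},\qquad k^*=r+4c_w\,\ell\,\bigl(\ln(e+n/\ell)\bigr)^{w-1}.$$

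For fixed $w$ and $\ell$, the feature tables contribute polylogarithmically to the exponent, instead of linearly as in (1) or by a square root as in (2). The proposition also yields uniform guarantees. If the tables of the observed features have entries of at least $\varepsilon$, then $\ell=\max\{1,|\mathbf G|\ln(1/\varepsilon)\}$ serves for all outputs given $\mathbf G$, whatever the other tables are.

The order of the new exponent is optimal, already for balanced adjustments.

**Proposition 2.** *For all $w\ge 1$ and $1\le\ell\le n$, there are a classifier, an output of width at most $w$ and surprisal at most $\ell$, and a balancing scheme for at most $n$ feature parameters, such that*

$$\lim_{\alpha\downarrow1}\frac{\Delta}{\ln\alpha}\ge c_w\,\ell\,\lambda^{w-1}.$$

Taking $\ell=n$ shows that a bound which ignores the surprisal cannot improve on the linear order of (1).

## 4 The Effects of Arbitrary Adjustments

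Proposition 1 is intended for $\alpha$ close to 1. We now show that bounded width gives sublinear growth for every $\alpha$.

**Proposition 3.** *Consider an output of width at most $w$ and surprisal at most $\ell$. Every $\alpha$-adjustment satisfies the following bounds.*

*(a) If $w=1$, then $\Delta\le ra+2\ell(\alpha-1)$.*

*(b) If $w=2$, then*

$$\Delta\le ra+2\ell\left((N/\ell)^{1-1/\alpha}-1\right),\qquad N=e^3(\ell+n+na).$$

*(c) If $w=3$, then $\Delta\le ra+c_{\alpha,\gamma}\,n/\lambda^{\gamma}$ for every $0<\gamma<\alpha/(\alpha-1)$.*

*(d) For every $w$, $\Delta\le ra+c_\alpha\,w\,n/\lambda$.*

Part (a) is elementary. Part (b) has explicit constants and covers all outputs of tree-augmented classifiers with binary features. For fixed $\ell$, part (d) remains sublinear as long as $w=o(\ln n)$. The next proposition shows that these rates are nearly attained.

**Proposition 4.** *Fix $\alpha>1$ and let $n\to\infty$. There are classifiers, outputs of surprisal at most 1, and balanced adjustments of at most $n$ feature tables, for which $\Delta$ is at least*

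- *$c_\alpha\,(n/\ln^2n)^{1-1/\alpha}$, with width at most 2;*
- *$n/(\ln n)^{\alpha/(\alpha-1)+o(1)}$, with width at most 3;*
- *$n/\bigl(\ln n\,(\ln\ln n)^{c_\alpha}\bigr)$, with width at most 4;*
- *$c_\alpha\,n$, with unrestricted width.*

Together with (2), the two propositions give a classification by width.

**Corollary 1.** *Fix $\alpha>1$ and $\ell\ge1$, and let $r=0$. The worst-case value of $\Delta$ grows with $n$ as follows, both for balanced adjustments and for $\alpha$-adjustments in general.*

| Bound on the width | Worst-case $\Delta$ |
|---|---|
| $1$ | $\Theta(1)$ |
| $2$ | $n^{1-1/\alpha+o(1)}$ |
| $3$ | $n/(\ln n)^{\alpha/(\alpha-1)+o(1)}$ |
| any fixed $w\ge4$ | $n/(\ln n)^{1+o(1)}$ |
| none | $\Theta(n)$ |

## 5 Bounds for an Example Classifier

We consider a classifier with two uniformly distributed binary class variables and 1000 chains of nine binary features. Both class variables are parents of all features. Originally, for every class combination, a feature is true with probability $0.5$ if it starts a chain or its predecessor is true, and is false otherwise. The instance $\mathbf g$ states that the last feature of each chain is false. For any class combination $\mathbf c$ we have $\Pr^o(\mathbf c\mid\mathbf g)=0.25$ and $\Pr^o(\mathbf g\mid\mathbf c)=(1-2^{-9})^{1000}>e^{-2}$. We can thus take $w=2$, $\ell=2$, $n=9000$ and $r=0$.

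We now multiply the odds of these parameters $0.5$ by $\alpha=1.02$ given $\mathbf c$, and divide them by $\alpha$ given the other class combinations. The results are as follows.

| | $\Delta$ | $\Pr(\mathbf c\mid\mathbf g)$ |
|---|---|---|
| Bound (1) | $\le357$ | practically unrestricted |
| Bound (2) | $\le4.64$ | $[0.003,\,0.98]$ |
| Proposition 3(b) | $\le1.01$ | $[0.10,\,0.48]$ |
| Actual value | $0.35$ | $0.19$ |

The new bound on $\Delta$ is within a factor of three of the actual change, although it uses no information about the tables other than the surprisal.

## 6 Conclusions

We showed that the linear guarantee for balanced tuning can be replaced by a sublinear one for all outputs of bounded width and surprisal. For small adjustments we found the optimal exponent up to a factor depending on the width. For adjustments of fixed size we found the growth rate for every width.

The gain is largest when many adjusted features are unobserved. If the surprisal is comparable to the number of adjusted tables, or the width is large, the earlier bounds may be the smaller ones. We have not optimised the constants $c_w$, and the lower-order factors in Corollary 1 remain to be determined.

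## Appendix

We first recast the problem in terms of Markov processes on trees.

**Tree processes.** A *tree process of width $w$* is a finite rooted tree in which each node has at most $w$ states and the root has one. Each other node $v$ has, for every state $u$ of its parent $v^-$, a row $\theta_v(\cdot\mid u)$. This row is a distribution over the states of $v$ and a failure symbol. The states $X_v$ are drawn from the root downwards, and the process *succeeds* if no failure is drawn. We write $P$ for the product of the row entries along a failure-free configuration, and $e^{-L}>0$ for the probability of success.

Two processes on the same tree and states are *$n$-close* if their rows $\theta$ and $\tilde\theta$ agree except at a set of at most $n$ *marked* nodes, where they are at distance at most $a$. This relation is symmetric. It is preserved when outcomes are merged or are declared to be failures, since merging does not increase CD.

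A class combination $\mathbf c$ and a feature forest define such a process. We add a root above the forest, and let the states of a feature $F$ be the joint values of its context. A transition draws $F$ from its table, with class parents and observed parents fixed by $\mathbf c$ and $\mathbf g$. It fails if $F$ is observed and the value drawn disagrees with $\mathbf g$. This is well defined, because the context of the forest parent of $F$ contains the unobserved feature parents of $F$, as well as the context of $F$ apart from $F$ itself. The probability of success is $\Pr(\mathbf g\mid\mathbf c)$, and an $\alpha$-adjustment gives two $n$-close processes.

Let $e^{-L_v(x)}$ be the probability of no failure strictly below $v$, given $X_v=x$. Conditioned on success, the process has the law $T=e^LP$. This is a failure-free tree process with rows

$$\tau_v(x\mid u)\propto\theta_v(x\mid u)\,e^{-L_v(x)}.$$

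When working with $T$ we discard its states of probability zero. Expectations concerning a tree process are taken under $T$, unless indicated otherwise.

Let $\kappa_v=\mathrm{KL}(\tau_v\,\|\,\theta_v)$ be the Kullback–Leibler divergence and $\delta_v$ the total variation distance between the rows $\tau_v$ and $\theta_v$ at $u=X_{v^-}$. The chain rule for the divergence gives

$$L=\sum_v\mathbb E\,\kappa_v,\qquad L_v(X_v)=\sum_{z\text{ strictly below }v}\mathbb E[\kappa_z\mid X_v].\tag{3}$$

We put $S=\sum_{v\text{ marked}}\mathbb E\,\delta_v$. From $\delta_v\le1$ and the inequalities of Pinsker and Cauchy–Schwarz,

$$S\le\min\{n,\sqrt{nL/2}\}.\tag{4}$$

Two $n$-close processes are joined by the path of rows $\theta^t\propto\theta\, e^{t\phi}$, $0\le t\le a$, where $\phi=a^{-1}\ln(\tilde\theta/\theta)$. Along this path, $-dL/dt$ is the sum over the marked nodes of the expected difference between the means of $\phi$ under $\tau_v$ and under $\theta_v$. As $\phi$ varies by at most 1 within a row, each process on the path satisfies

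$$|dL/dt|\le S.\tag{5}$$

We will bound $S$ by means of the following martingale counterpart of the branching-program bounds in [3,7,12,13]. Induction on the width is familiar from those papers, and the potential $\Gamma$ below adapts an idea from [2].

**Lemma 1.** *Let $M_0,\dots,M_m$, $m\ge2$, be a non-negative martingale on a finite probability space, with constant $M_0=p$, such that each $M_t$ takes at most $w$ values. Let $f(s)=\min\{\max\{s,0\},1\}$ and $W(M)=\sum_t\mathbb E f(M_{t-1}-M_t)$. Then*

$$W(M)\le c_w\,p\,(\ln m)^{w-1}+1/m.$$

*If $w=2$, then also $W(M)\le p\,(2+\ln(1+1/p))$, which is read as 0 for $p=0$.*

**Proof.** We begin with $w=2$. Let $p-x_t$ and $p+y_t$ be the least and greatest values of $M_t$. Both $x_t$ and $y_t$ are non-decreasing from 0, and $x_t\le p$. A step from the least value falls by at most $x_t-x_{t-1}$, so these steps contribute at most $p$ in total.

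For step $t$ from a distinct greatest value, write $x=x_t$, $y=y_{t-1}$ and $y'=y_t$. That value has probability $x_{t-1}/(x_{t-1}+y)\le x/(x+y)$. From it, the martingale falls by $x+y$ with probability $(y'-y)/(x+y')$, and otherwise does not fall. The contribution is therefore at most

$$\min\{x+y,1\}\int_y^{y'}\frac{x\,ds}{(x+s)^2}\le\int_y^{y'}\min\Bigl\{\frac p{p+s},\frac p{s^2}\Bigr\}\,ds.$$

Summing over $t$ and splitting the integral at $s=1$ gives at most $p\ln(1+1/p)+p$, as required.

For general $w$, we call $(M,\sigma)$ a *$j$-system* if

- $M$ is a non-negative martingale, possibly with random $M_0$;
- $\sigma$ is a stopping time with $1\le\sigma\le m$, and $M_t\le m$ on $\{\sigma>t\}$;
- for each $t\ge1$, $M_t$ takes at most $j$ values on $\{\sigma>t\}$.

The system is *steady* if each $\mathbb P(\sigma>t)$ is either 0 or at least $1/2$. Put

$$V=\mathbb E\sum_{t<\sigma}|M_{t+1}-M_t|,\qquad d=\mathbb E|M_\sigma-M_0|.$$

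We construct $\mu_j$ and $\varepsilon_j$ such that $V\le\mu_jd+\varepsilon_j$ for all $j$-systems. A 0-system has $\sigma=1$, so we take $\mu_0=1$ and $\varepsilon_0=0$.

First consider a steady $j$-system, $j\ge1$. Let $H_0$ be the sure event. For $t\ge1$, let $H_t$ be the event that $\sigma>t$ and $M_t$ equals a fixed most probable value on $\{\sigma>t\}$. Then $H_t$ is null or has probability at least $1/(2j)$. Let $\nu_t$ be the minimum of $\sigma$ and the first $s\ge t$ at which $H_s$ occurs. By optional stopping, $Y_t=M_{\nu_t}$ is a martingale from $Y_0=M_0$ to $Y_m=M_\sigma$. Outside $H_t$ we have $Y_{t+1}=Y_t$.

Let $d_t=\mathbb E|Y_{t+1}-Y_t|$ and $\Gamma_t=\mathbb E|Y_t-Y'_t|$, where $Y'$ is an independent copy of $Y$. The process $|Y_t-Y_t'|$ is a submartingale, and for $t\ge1$ it vanishes on $H_t\cap H_t'$. Restricting its increment to this event and averaging over the copy by Jensen's inequality gives

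$$\Gamma_{t+1}-\Gamma_t\ge\mathbb P(H_t)\,d_t\ge d_t/(2j)\qquad(t\ge1).$$

Since $\Gamma_m-\Gamma_1\le\Gamma_m-\Gamma_0\le2d$ and $d_0\le d$, we obtain $\sum_td_t\le(4j+1)d$. Given $H_t$, the stretch from time $t$ to $\nu_{t+1}$ is a $(j-1)$-system. These stretches partition the steps before $\sigma$, and hence

$$V\le(4j+1)\mu_{j-1}d+m\varepsilon_{j-1}.\tag{6}$$

Now consider any $j$-system. Let $t_0=0$. While $\mathbb P(\sigma>t_i)>0$, let $t_{i+1}$ be the first $t$ with $\mathbb P(\sigma>t)<\frac12\mathbb P(\sigma>t_i)$. Given $\sigma>t_i$, the stretch from $t_i$ to $\sigma\wedge t_{i+1}$ is a steady $j$-system. Moreover,

$$\mathbb P(\sigma>t_i)\le2^{-i},\qquad\mathbb E|M_{\sigma\wedge t_{i+1}}-M_{\sigma\wedge t_i}|\le2d.$$

We apply (6) to the first $\Lambda=\lceil(w+2)\log_2(4m)\rceil$ stretches. Each later step before $\sigma$ has conditional expected size at most $2M_t\le2m$. We can therefore take

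$$\mu_j=2\Lambda(4j+1)\mu_{j-1},\qquad\varepsilon_j=2m\varepsilon_{j-1}+2m^22^{-\Lambda}.$$

By induction, $\varepsilon_j\le(4m)^{j+1}2^{-\Lambda}$. It follows that $m\varepsilon_{w-1}\le1/m$ and $\mu_{w-1}\le c_w(\ln m)^{w-1}$.

We return to the martingale of the lemma. If $p>m/2$, then $W(M)\le m<2p$. Otherwise, let $\sigma$ be the minimum of $m$ and the first time that $M_t>m$. By the maximal inequality, $\mathbb P(\sigma<m)\le p/m\le1/2$. The steps from $\sigma$ onwards thus contribute at most $p$ to $W(M)$. The earlier steps form a steady $w$-system with $d\le2p$, and (6) completes the proof. □

The next lemma passes from chains to trees, by using (3) to split the log-likelihood into non-negative martingales along paths.

**Lemma 2.** *A tree process of width $w$ with at most $n$ marked nodes satisfies $S\le\Psi_w(L)$, where $\Psi_w(0)=0$ and*

$$\Psi_1(L)=L,\qquad\Psi_2(L)=L\bigl(3+\ln(1+n/L)\bigr),$$

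$$\Psi_w(L)=c_wL\bigl(w+\ln(1+n/L)\bigr)^{w-1}\quad(w\ge3).$$

*These functions are concave and non-decreasing.*

**Proof.** Each function has the form $L\,h(n/L)$ with $h$ concave and non-negative. It is therefore concave and non-negative on $(0,\infty)$, and hence non-decreasing. By (4), we may assume that $L>0$.

For a marked node $v$, let $\xi=\ln(\tau_v/\theta_v)(X_v\mid X_{v^-})$. Given $X_{v^-}$, the mean of $\xi$ is $\kappa_v$ and the mean of $\max\{1-e^{-\xi},0\}$ is $\delta_v$. The function $f$ of Lemma 1 is subadditive, so

$$\max\{1-e^{-\xi},0\}\le f(\xi)\le\kappa_v+f(\xi-\kappa_v).$$

The formula for $\tau_v$ shows that $\xi-\kappa_v=\mathbb E[L_v(X_v)\mid X_{v^-}]-L_v(X_v)$.

For a marked node $y$, let $h_y=\sum_z\mathbb E[\kappa_z\mid X_y]$, where $z$ ranges over the nodes whose nearest marked proper ancestor is $y$. Let $p_y=\mathbb E h_y$. By (3) and the Markov property, $\sum_yp_y\le L$ and

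$$\xi-\kappa_v=\sum_{y\text{ marked, at or below }v}\bigl(\mathbb E[h_y\mid X_{v^-}]-\mathbb E[h_y\mid X_v]\bigr).$$

Let $M^y$ be the sequence of the variables $\mathbb E[h_y\mid X_z]$, where $z$ descends through the root, the marked nodes on the path to $y$, and their parents. This is a non-negative martingale that starts at $p_y$ and takes at most $w$ values at each time. Using subadditivity once more, we find

$$S\le L+\sum_{y\text{ marked}}W(M^y).\tag{7}$$

For $w=1$ the martingales are constant. For $w=2$ the claim follows from Lemma 1, since $p\,(2+\ln(1+1/p))$ is concave and increasing in $p$.

Let $w\ge3$. If $L\ge n$, then $S\le L$ by (4). Otherwise put $b=\lceil n/L\rceil$, and divide the marked nodes into $b$ classes by their number of marked ancestors modulo $b$. The smallest class $\mathcal B$ has at most $L$ nodes.

For an assignment $\mathbf z$ of states to $\mathcal B$ with $T(\mathbf z)>0$, declare all other states at these nodes to be failures. The resulting process has $L^{\mathbf z}=L-\ln T(\mathbf z)$, and its law given success is $T(\cdot\mid\mathbf z)$. The entropy of $\mathbf z$ is at most $|\mathcal B|\ln w$, so

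$$\sum_{\mathbf z}T(\mathbf z)L^{\mathbf z}\le(1+\ln w)L.$$

Furthermore, with $x$ ranging over all outcomes including failure,

$$\mathbb E\,\delta_v=\tfrac12\sum_{u,x}\bigl|T(X_{v^-}=u,X_v=x)-T(X_{v^-}=u)\,\theta_v(x\mid u)\bigr|.$$

This expression is convex in $T$, and is unchanged by merging outcomes of $T$-probability zero. Hence $S\le\sum_{\mathbf z}T(\mathbf z)S^{\mathbf z}$.

In the process for $\mathbf z$, each martingale $M^y$ is constant down to the last node of $\mathcal B$ on its path, if there is one. At most $2b$ steps remain. By (7) and Lemma 1,

$$S^{\mathbf z}\le L^{\mathbf z}+c_wL^{\mathbf z}(\ln2b)^{w-1}+n/(2b).$$

Averaging over $\mathbf z$ and using $n/L\le b\le1+n/L$ proves the claim. □

**Proof of Proposition 1.** We adjust the feature tables first and the class tables afterwards. The second stage multiplies the probabilities $\Pr(\mathbf c,\mathbf g)$ by factors whose ratios are at most $\alpha^r$, and so adds at most $ra$ to $\Delta$. Let $L_A$ and $\tilde L_A$ be the values of $-\ln\Pr(\mathbf g\mid A)$ before and after the first stage. Then

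$$\Delta\le ra+|\tilde L_A-L_A|+|\tilde L_{\bar A}-L_{\bar A}|.\tag{8}$$

We bound the term for $A$; the term for $\bar A$ is treated identically.

Let $L_{\mathbf c}$ be the value of $L$ for the process of $\mathbf c$, and omit combinations with $\Pr^o(\mathbf c,\mathbf g)=0$. We have $e^{-L_A}=\sum_{\mathbf c\in A}\Pr^o(\mathbf c\mid A)e^{-L_{\mathbf c}}$. The weights $\omega_{\mathbf c}=\Pr^o(\mathbf c\mid A)e^{L_A-L_{\mathbf c}}$ sum to 1, and by Jensen's inequality

$$\sum_{\mathbf c}\omega_{\mathbf c}L_{\mathbf c}\le\ln\sum_{\mathbf c}\omega_{\mathbf c}e^{L_{\mathbf c}}\le L_A.\tag{9}$$

Now move all processes along their paths, defining $L_A(t)$ and the weights by the same formulas. Then $dL_A/dt=\sum_{\mathbf c}\omega_{\mathbf c}\,dL_{\mathbf c}/dt$. By (5) and (9), any concave non-decreasing bound $S\le\Psi(L)$ gives $|dL_A/dt|\le\Psi(L_A)$.

Let $U(t)=\ell+\int_0^t|dL_A/ds|\,ds$, so that $U(t)\ge\max\{\ell,L_A(t)\}$. By (4) and Lemma 2,

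$$|\tilde L_A-L_A|\le U(a)-\ell,\qquad\frac{dU}{dt}\le\min\bigl\{n,\sqrt{nU/2},\Psi_w(U)\bigr\}.\tag{10}$$

The first term in the minimum gives $\Delta\le ra+2na$. The second gives $\sqrt{U(a)}\le\sqrt\ell+a\sqrt{n/8}$, and thereby (2). Since $U\ge\ell$, the third is at most $KU$, with $K=c_w\lambda^{w-1}$. Hence $U(a)\le\ell\alpha^K$, which proves the first statement of the proposition. The second follows from $e^x-1\le2x$ on $[0,1]$. □

**Proof of Proposition 2.** We use alternating compositions in the manner of Moore and Shannon [11], as also used for the coin problem [3]. A *block of level 0* is a coin that fires with probability $q_0$. A *block of level $i$* consists of $N_i$ independent blocks of level $i-1$, and fires if none of them does. It thus fires with probability $q_i=(1-q_{i-1})^{N_i}$.

A block of level $w$ yields a classifier with one feature per coin. Each of its blocks of level $w-1$ becomes a chain, which reads the coins of that block in order. Any feature other than the last one of its chain is unobserved and has $w$ values. It records the highest level $i\in\{1,\dots,w-1\}$ at which the block containing the next coin has a completed constituent that fired, and has the value *active* if there is no such level. The last feature of the chain is binary and records whether the block fires. The instance $\mathbf g$ states that none of these blocks does.

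Each feature is determined by its predecessor and its coin. The coin matters only at the start of a chain or after the value *active*. We add a binary class variable, with values $\mathbf c$ and $\bar{\mathbf c}$, as a parent of all features, and initially give both values the same rows. We then vary $q_0$ given $\mathbf c$ only. This is a balanced adjustment of one parameter per table. The output $\Pr(\mathbf c\mid\mathbf g)$ has width at most $w$, and

$$\Pr{}^o(\mathbf g\mid\mathbf c)=\Pr{}^o(\mathbf g\mid\bar{\mathbf c})=q_w^o,\qquad\Delta=|\ln(q_w/q_w^o)|.$$

Take $q_0=1/2$ and $x_i=-\ln q_i$, and let a dot denote the derivative with respect to the log-odds of $q_0$. Then $|\dot x_0|=1/2$. Since $q/(1-q)\ge-\ln(1-q)$,

$$|\dot x_i|=N_i\frac{q_{i-1}}{1-q_{i-1}}|\dot x_{i-1}|\ge x_i\,|\dot x_{i-1}|.$$

Put $y=\ln(n/\ell)/(3w)$, and suppose first that $y\ge1$. For $1\le i<w$, choose the least $N_i$ with $x_i\ge y$. Choose the greatest $N_w$ with $x_w\le\ell$. By induction, $e^{-y}/2\le q_i\le1/2$ for $i<w$, and so $x_w\ge\ell/2$. From $N_i\le x_i/q_{i-1}$ we get $N_i\le e^{3y}$ for $i<w$, and $N_w\le\ell e^{3y}$. There are thus at most $\ell e^{3wy}=n$ coins, while

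$$|\dot x_w|\ge\ell y^{w-1}/4\ge c_w\,\ell\,\lambda^{w-1}.$$

If $y<1$, then $\lambda$ is bounded in terms of $w$. A block of level 1 with $\lfloor\ell\rfloor$ fair coins then suffices, as it has $x_1\le\ell$ and $|\dot x_1|\ge\ell/4$. □

**Proof of Proposition 3(a) and (b).** For $w=1$, (10) gives $U(a)\le\alpha\ell$. For $w=2$, it gives $U\le\ell+na$ on $[0,a]$, and therefore $dU/dt\le U\ln(N/U)$. The function $y=\ln(N/U)$ thus satisfies $dy/dt\ge-y$. Hence $y(a)\ge y(0)/\alpha$, that is, $U(a)\le\ell(N/\ell)^{1-1/\alpha}$. Both parts now follow from (8). □

This argument does not use that $\ell\ge1$. Applied to a single pair of $n$-close processes with $\ell=L$, it gives

$$\tilde L\le\alpha L\quad(w=1),\qquad\tilde L\le L^{1/\alpha}\bigl(e^3(L+n+na)\bigr)^{1-1/\alpha}\quad(w=2).\tag{11}$$

The remaining parts need two further lemmas. For two $n$-close processes, let $\hat T$ be the failure-free process with rows $\hat\tau_v\propto\tau_v\tilde\theta_v/\theta_v$. The processes $T$ and $\hat T$ are again $n$-close. We write $\rho_v(x)=T(X_v=x)$.

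**Lemma 3.** *Let $Q$ be a distribution on the support of $T$ such that $Q(X_{v^-}=u)\le R\,\rho_{v^-}(u)$ for all marked $v$ and all $u$. Then*

$$\tilde L-L\le\mathrm{KL}(Q\,\|\,\hat T)+\alpha^2R\sqrt{nL}.$$

**Proof.** Let $\zeta_v=\sum_x\tau_v\tilde\theta_v/\theta_v$ be the normalising constant of $\hat\tau_v$ at $X_{v^-}$; it equals 1 at unmarked nodes. The ratios $\tilde\theta_v/\theta_v$ lie in $[1/\alpha,\alpha]$ and have mean 1 under $\theta_v$. Thus $\zeta_v\ge1/\alpha$ and $|1-\zeta_v|\le\alpha\delta_v$, so that $-\ln\zeta_v\le\alpha^2\delta_v$. On the support of $T$ we have $\tilde P=e^{-L}\,\hat T\prod_v\zeta_v$. By Jensen's inequality,

$$\tilde L\le\mathbb E_Q\ln(Q/\tilde P)\le L+\mathrm{KL}(Q\,\|\,\hat T)+\alpha^2RS.$$

The lemma follows from (4). □

**Lemma 4.** *Let $b\ge2$ and $J>0$. Consider two $b$-close failure-free processes of width $j$ on a path. If a state $x$ of the last node has probability at least $b^{-J}$ in the first process, then its probability $\pi$ in the second satisfies*

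$$-\ln\pi\le c_{\alpha,J}\ln b\quad(j=2),\qquad-\ln\pi\le c_{\alpha,J}\,b^{1-1/\alpha}\ln b\quad(j=3).$$

**Proof.** Composing consecutive unmarked steps leaves at most $2b+2$ nodes. At each node, including the root, select a most probable state of the second process. If $x$ is selected, then $\pi\ge1/j$.

Otherwise, split the event that the first process ends in $x$ according to its last visit to a selected state. From the selected state of some node, the first process avoids all later selected states and ends in $x$ with probability at least $b^{-J}/(2b+2)$. This is the probability of success of a process of width $j-1$. By (11), the corresponding probability for the second process satisfies a bound of the stated form. The second process visits that selected state with probability at least $1/j$, and the lemma follows. □

**Proof of Proposition 3(c) and (d).** Since $\Delta\le ra+2na$, we may assume that $\lambda$ exceeds any given constant depending on $\alpha$, or on $\alpha$ and $\gamma$ in part (c). In particular $n\ge\ell$, so that $\sqrt{n\ell}\le2ne^{-\lambda/2}$.

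Suppose that $\tilde L-L\le\Phi(L)$ for all $n$-close pairs of width $w$, with $\Phi$ concave and non-decreasing. Jensen's inequality and (9) give

$$\tilde L_A-L_A=-\ln\sum_{\mathbf c}\omega_{\mathbf c}e^{L_{\mathbf c}-\tilde L_{\mathbf c}}\le\sum_{\mathbf c}\omega_{\mathbf c}\Phi(L_{\mathbf c})\le\Phi(L_A)\le\Phi(\ell).$$

If $\tilde L_A<L_A$, we exchange the two classifiers and use $\tilde L_A\le\ell$. By (8), we conclude that $\Delta\le ra+2\Phi(\ell)$. It remains to obtain suitable functions $\Phi$ from Lemma 3.

*Part (d).* For $\beta\in[e^{-\lambda/4},1]$, call a state $x$ of $v$ *heavy* if $\rho_v(x)\ge\beta$, and *light* otherwise. Let $Q$ use the rows $\hat\tau$ from heavy states and the rows $\tau$ from light ones. We claim that

$$Q(X_v=x)\le\alpha\rho_v(x)/\beta\quad\text{for all }v\text{ and }x.$$

This is clear at the root. A heavy parent state $u$ has $Q$-probability at most $1\le\rho_{v^-}(u)/\beta$, and $\hat\tau_v\le\alpha\tau_v$. A light parent state has $Q$-probability at most $\alpha\rho_{v^-}(u)/\beta$ by induction. In either case $u$ contributes at most $\alpha\rho_{v^-}(u)\tau_v(x\mid u)/\beta$, and summing over $u$ proves the claim.

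Since $\mathrm{KL}(\tau_v\,\|\,\hat\tau_v)\le a$, the chain rule gives

$$\mathrm{KL}(Q\,\|\,\hat T)\le\alpha a\sum_{v\text{ marked}}\ \sum_{u:\,\rho_{v^-}(u)<\beta}\frac{\rho_{v^-}(u)}{\beta}.$$

Let $\ln\beta$ be uniformly distributed on $[-\lambda/4,0]$. As $\int_\rho^\infty\rho\beta^{-2}\,d\beta=1$, each of the at most $wn$ pairs $(v,u)$ contributes at most $4/\lambda$ to the double sum on average. Choosing $\beta$ accordingly, Lemma 3 yields

$$\Phi(L)=4\alpha a\,wn/\lambda+\alpha^3e^{\lambda/4}\sqrt{nL},$$

and $\Phi(\ell)\le c_\alpha wn/\lambda$.

*Part (c).* Let $b$ be an integer that is sufficiently large in terms of $\alpha$. We partition the tree in a standard way, and construct $Q$ piece by piece.

*The pieces.* By inserting unmarked nodes that copy their parent's state, we may assume that each node has at most two children. Working upwards, select a node whenever its subtree, without the subtrees of previously selected nodes, contains at least $b/2$ marked nodes. At most $2n/b$ nodes are selected. These nodes, their pairwise lowest common ancestors and the root are called *exits*; there are at most $4n/b+1$ of them.

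Delete the arcs from the exits to their children. Apart from the root, this leaves at most $8n/b+2$ pieces. An exit is a leaf of its piece. No piece has two exits, since their lowest common ancestor would be an exit that is not a leaf. By the selection rule, each piece has fewer than $b/2+1\le b$ marked nodes.

Fix a piece and a state $u$ of the exit directly above it. Let $T_u$ and $\hat T_u$ be the conditional laws of the piece. At each node $v$, fix a state with $\rho_v\ge1/3$ and call it the *hub*. Let $\mathcal H$ be the event that a hub is visited on the path from the top of the piece to its exit. If the piece has no exit, $\mathcal H$ is empty.

*Pieces that rarely visit a hub.* We claim that there is a constant $J=J(\alpha)$ with the following property: if $\hat T_u(\mathcal H)<b^{-J}$, then every exit state $x$ with $T_u(x)\ge1/b$ has $\hat T_u(x)\ge b^{-J}$.

Avoiding the hubs amounts to success in a process of width 2. For large $J$, (11) therefore gives

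$$T_u(\mathcal H)\le c_\alpha b^{1-J/\alpha}\le1/(2b).$$

In both processes, redirect each transition into a hub on the path to a fixed other state of that node. Such a state exists because $\mathcal H$ is not sure. We obtain two $b$-close failure-free processes of width 2, in which the probability of $x$ differs from the original one by at most $T_u(\mathcal H)$ and $\hat T_u(\mathcal H)$, respectively. The first gives $x$ a probability of at least $1/(2b)\ge b^{-2}$. By Lemma 4, the second gives $x$ a probability of at least $b^{-c}$, where $c$ depends only on $\alpha$. If also $J\ge c+1$, then $\hat T_u(x)\ge b^{-c}-b^{-J}\ge b^{-J}$, as claimed.

*Avoiding improbable states.* By Lemma 4 with $j=3$, there is a number

$$\eta=\exp(-c_\alpha b^{1-1/\alpha}\ln b)$$

with the following property. Condition on a state of a node in the piece or directly above it. Then any state of a descendant in the piece with $T$-probability below $\eta$ has $\hat T$-probability below $b^{-J-2}$.

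Let $\mathcal G$ be the event that both of the following hold:

- no parent of a marked node of the piece is in a state of $T_u$-probability below $\eta$;
- if $\mathcal H$ occurs, then the exit is in a state with $\rho\ge\eta/3$.

The first condition excludes at most $3b$ states. For the second, we condition on the first hub visited, from which an exit state with $\rho<\eta/3$ has $T$-probability below $\eta$. Consequently,

$$\hat T_u(\mathcal G)\ge1-(3b+3)b^{-J-2}\ge1-b^{-J}/2.$$

*The distribution $Q$.* We define a law $Q_u$ for the piece.

1. If the piece has no exit, let $Q_u=\hat T_u(\cdot\mid\mathcal G)$.
2. If $\hat T_u(\mathcal H)\ge b^{-J}$, let $Q_u=\hat T_u(\cdot\mid\mathcal G\cap\mathcal H)$.
3. Otherwise, draw the exit state $x$ from $T_u$. Complete the piece by $\hat T_u(\cdot\mid\mathcal G,x)$ if $T_u(x)\ge1/b$, and by $T_u(\cdot\mid x)$ if not.

Every event on which $\hat T_u$ is conditioned has probability at least $b^{-J}/2$, so that $Q_u/\hat T_u\le2b^J$ there. The last alternative in case 3 has probability at most $3/b$, and there $Q_u/\hat T_u=T_u/\hat T_u\le\alpha^b$. Hence

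$$\mathrm{KL}(Q_u\,\|\,\hat T_u)\le\ln(2b^J)+3a.$$

Let $Q$ draw the pieces from the root downwards according to these laws. By the chain rule, $\mathrm{KL}(Q\,\|\,\hat T)\le c_\alpha(n/b+1)\ln b$.

At every exit $v$ we have $Q(X_v=x)\le3\rho_v(x)/\eta$. This is trivial if $\rho_v(x)\ge\eta/3$. Otherwise $Q_u(x)\le T_u(x)$ for all $u$, and the inequality follows by induction from the exit above.

Likewise, a state $y$ of a parent of a marked node of the piece has $Q_u(y)\le T_u(y)/\eta$. This is trivial if $T_u(y)\ge\eta$. Otherwise $y$ arises only from the last alternative in case 3, so that $Q_u(y)\le T_u(y)$. Lemma 3 therefore applies with $R=3/\eta^2$, and yields

$$\Phi(L)=c_\alpha(n/b+1)\ln b+3\alpha^2\eta^{-2}\sqrt{nL}.$$

Finally, choose $\gamma<\gamma'<\alpha/(\alpha-1)$ and $b=\lceil\lambda^{\gamma'}\rceil$. Then $\ln(1/\eta)=o(\lambda)$. For large $\lambda$ we also have $b\le n$, because $n\ge e^\lambda-e$. With $\sqrt{n\ell}\le2ne^{-\lambda/2}$, we find $\Phi(\ell)\le c_{\alpha,\gamma}\,n/\lambda^\gamma$. □

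**Proof of Proposition 4.** We use the blocks from the proof of Proposition 2. Let $h_w(n)$ be the supremum of the numbers $h$ with the following property. Some block of level $w$ with at most $n$ coins fires with probability at least $1/2$ for one value of $q_0$, and with probability at most $e^{-h}$ for another value whose odds differ by a factor $\alpha$. Taking the former as the original value gives an output of width at most $w$ and surprisal at most 1, with $\Delta\ge h-\ln2$.

For $w=2$, put $x=\ln(n/\ln^2n)$, $N_1=\lceil x^2\rceil$ and $N_2=\lfloor e^x/2\rfloor$, so that $N_1N_2\le n$ for large $n$. With $1-q_0=e^{-x/N_1}$ we have $q_1=e^{-x}$ and $q_2\ge1/2$. Dividing the odds of $q_0$ by $\alpha$ gives

$$-\ln q_1=N_1\ln\Bigl(1+\frac{e^{x/N_1}-1}{\alpha}\Bigr)\le\frac x\alpha+1,$$

where we used that $e^s-1\le s+s^2$ on $[0,1]$. Hence

$$h_2(n)\ge N_2\,e^{-x/\alpha-1}\ge c_\alpha(n/\ln^2n)^{1-1/\alpha}.$$

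Next suppose that $m\le n$ and $h_w(m)>\ln(2n)$. Combine $\lfloor n/m\rfloor$ copies of a corresponding block into a block of level $w+1$. For one value of $q_0$ the new block fires with probability at least $1/2$, by the union bound. For the other it fires with probability at most $2^{-\lfloor n/m\rfloor}$. Thus

$$h_{w+1}(n)\ge\lfloor n/m\rfloor\ln2.$$

For $w=2$ we can take $m=(\ln n)^{\alpha/(\alpha-1)+o(1)}$, which gives the second bound. For $w=3$ we can then take $m=\lceil\ln n\,(\ln\ln n)^{c_\alpha}\rceil$, which gives the third.

For unrestricted width, we use $n$ fair coins. The $t$-th feature, $t<n$, counts how many of the first $t$ coins fire. The last feature is binary, and is observed to state that at most $n/2$ coins fire. This has probability at least $1/2$. We add a class variable as before, and multiply the odds of firing by $\alpha$ given one of its values. By Hoeffding's inequality, the probability of the observation given that value drops to at most $e^{-c_\alpha n}$, which gives the last bound. □

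## References

1. Bolt, J.H., van der Gaag, L.C.: Balanced tuning of multi-dimensional Bayesian network classifiers. In: Destercke, S., Denoeux, T. (eds.) ECSQARU 2015. LNAI, vol. 9161, pp. 210–220. Springer (2015)
2. Braverman, M., Rao, A., Raz, R., Yehudayoff, A.: Pseudorandom generators for regular branching programs. SIAM J. Comput. **43**, 973–986 (2014)
3. Brody, J., Verbin, E.: The coin problem and pseudorandomness for branching programs. In: Proceedings of the 51st IEEE Symposium on Foundations of Computer Science (2010)
4. Cesar, M., Rogers, R.: Bounding, concentrating, and truncating: unifying privacy loss composition for data analytics. arXiv:2004.07223 (2020)
5. Chan, H., Darwiche, A.: Sensitivity analysis in Bayesian networks: from single to multiple parameters. In: Proceedings of the 20th Conference on Uncertainty in Artificial Intelligence (2004)
6. Chan, H., Darwiche, A.: A distance measure for bounding probabilistic belief change. Int. J. Approximate Reasoning **38**, 149–174 (2005)
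7. Chattopadhyay, E., Hatami, P., Reingold, O., Tal, A.: Improved pseudorandomness for unordered branching programs through local monotonicity. In: Proceedings of the 50th ACM Symposium on Theory of Computing (2018)
8. Dechter, R., Mateescu, R.: AND/OR search spaces for graphical models. Artif. Intell. **171**, 73–106 (2007)
9. van der Gaag, L.C., de Waal, P.R.: Multi-dimensional Bayesian network classifiers. In: Proceedings of the Third European Workshop on Probabilistic Graphical Models, pp. 107–114 (2006)
10. Kwisthout, J., van der Gaag, L.C.: The computational complexity of sensitivity analysis and parameter tuning. In: Proceedings of the 24th Conference on Uncertainty in Artificial Intelligence (2008)
11. Moore, E.F., Shannon, C.E.: Reliable circuits using less reliable relays. J. Franklin Inst. **262**, 191–208, 281–297 (1956)
12. Steinberger, J.: The distinguishability of product distributions by read-once branching programs. In: Proceedings of the 28th IEEE Conference on Computational Complexity (2013)
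13. Steinke, T., Vadhan, S., Wan, A.: Pseudorandomness and Fourier growth bounds for width 3 branching programs. arXiv:1405.7028 (2014)
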